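# On the Role of LayerNorm in Iterated Correlation Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

CONCOR clusters $n$ objects by repeatedly replacing their correlation matrix with the Pearson correlation matrix of its rows. In practice the iterates lose rank and end at a rank one matrix of signs. Limits of higher rank exist, and whether one of them can attract generic inputs has remained open for every $n\ge5$. We show that none can: for every $n$ and almost every input, sign matrices are the only possible limits. We also prove the observed loss of rank without assuming convergence. For almost every input, all but at most six eigenvalues vanish doubly exponentially, however large $n$ is. For i.i.d. data from any centrally symmetric density on $\mathbb R^p$ with $n\gtrsim p^2$, the algorithm converges to a sign matrix with high probability. The proofs read Pearson correlation as LayerNorm and isolate it as a bounded diagonal factor, following the analysis of rank collapse in transformers. The remaining dynamics is injective and, above rank six, expands volume. We do not exclude non-convergent orbits of asymptotic rank two to six.

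## 1 Introduction

Iterated correlation is one of the oldest divisive clustering methods. McQuitty [1] introduced it, Breiger, Boorman and Arabie [2] named it CONCOR and applied it to block models, and Chen [3] built a seriation method on it. The method relies on an empirical fact: the iterates approach a matrix $\sigma\sigma^\top$ with $\sigma\in\{\pm1\}^n$, whose signs give two clusters.

Two parts of this picture lack a proof. The first concerns the limit. There are fixed points of higher rank, and Chen [3] asked whether a convergent orbit must end at a sign matrix. Special inputs show that the answer can be positive only generically. Whether a fixed point of higher rank can even be stable is listed as open in [7], and has been answered only for $n\le4$ [7, 9]. The second concerns the way to the limit. Chen observed that the numerical rank drops long before convergence, but the known results for general $n$ describe only a neighborhood of the sign matrices [5, 8]. We therefore ask:

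> *Can a limit other than a sign matrix occur with positive probability?*
>
> *Does the rank collapse from a generic input, and how far?*

Our starting point is an idea of Wu, Ajorlou, Wang, Jegelka and Jadbabaie [10]. They write LayerNorm as a positive diagonal matrix on the left of the token matrix, bound it uniformly over depth, and unroll the network into a left and a right matrix product. A CONCOR step is LayerNorm applied to the rows of a Gram matrix. Its left product is diagonal, so the whole orbit consists of the original data viewed in a changing inner product.

**Our results are the following.**

- For every input other than the all-ones matrix, the normalizers stay bounded, and each eigenvalue either stays above $1/(64n^4)$ or vanishes doubly exponentially (Theorem 1).
- Every fixed point of rank at least two is unstable, and the inputs converging to such points form a null set. This settles the first question for all $n$ (Theorem 2).
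- For almost every input at most six eigenvalues survive. Only one survives if the mean correlation has upper limit below $1/16$ (Theorem 3). This gives global convergence for centrally symmetric data (Corollary 1).

The answer to the second question is incomplete: we expect that six can be replaced by one. Section 4.4 states exactly what remains.

## 2 Related work

**Convergence of iterated correlations.** Schwartz [4] analyzed iterated covariances by matrix powers and left the normalized iteration open. Kruskal [5] proved convergence near sign matrices, and Alhajj Hassan [8] gave corrected quadratic estimates there. Extensive experiments appear in [6]. The closest results are global convergence for $n=3$ [7] and $n=4$ [9]. The latter paper also answers two problems from the list in [7] for $n=4$: no orbit approaches the all-ones matrix (Problem 6), and no fixed point of higher rank is asymptotically stable (part of Problem 3). Theorems 1 and 2 answer both for every $n$. That the iteration remains well defined was already shown in [7].

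**LayerNorm and rank collapse.** Dong, Cordonnier and Loukas [11] proved doubly exponential rank collapse for pure self-attention, and Wu et al. [10] added masks and LayerNorm. Our factorization (2) and Lemma 1 are modeled on their product formula and their Lemma 5. Their ergodicity argument does not transfer, because our left product does not mix tokens. Normalizing fixed data in a variable inner product also underlies Tyler's estimator [12].

**Almost-everywhere arguments.** Passing from unstable fixed points to a null basin is a familiar scheme in optimization [13]. It requires that null sets have null preimages, which we prove in Lemma 4. Using volume growth with respect to a density in place of a Lyapunov function is due to Rantzer [14].

## 3 Problem Setup

**Notation.** We write $\mathrm{Sym}_d$ for the symmetric $d\times d$ matrices with the Frobenius inner product, and $\mathcal P_d$ for the positive definite ones. Eigenvalues $\lambda_k$ are in decreasing order. We set $\operatorname{sym}A=(A+A^\top)/2$ and $\operatorname{Norm}(A)=\operatorname{diag}(A)^{-1/2}A\operatorname{diag}(A)^{-1/2}$. The symbol $\mathbb E$ averages over $i\in[n]$, and we drop the index inside it.

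Let $\mathcal M_d$ be the manifold of $n\times n$ correlation matrices of rank $d$. Its points are $P=XX^\top$, where $X\in(\mathbb S^{d-1})^n$ has rank $d$ and is unique up to right multiplication by $O(d)$. We give $\mathcal M_d$ the image of the uniform measure on $(\mathbb S^{d-1})^n$, denoted $\operatorname{vol}$. On compact sets it is comparable to Riemannian volume.

**Definition 1 (Sign Matrix).** A sign matrix is $\sigma\sigma^\top$ with $\sigma\in\{\pm1\}^n$ nonconstant.

**Definition 2 (Negligible Set).** A set is negligible if it meets each $\mathcal M_d$, $2\le d\le n$, in a null set. A statement holds for *almost every input* if it holds outside a negligible set.

If an $n\times p$ data matrix with $p\ge3$ has a density, its row correlation matrix has a density on $\mathcal M_{\min(n,p-1)}$. It therefore avoids any given negligible set almost surely.

### 3.1 LayerNorm

Let $H=I-\mathbf 1\mathbf 1^\top/n$. LayerNorm centers each row and scales it to unit length, so $\operatorname{LN}(Y)=DYH$ with $D$ positive diagonal. Unlike [10], we keep the centering. For $P=XX^\top$ with unit rows $x_i$, put

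$$m=\mathbb Ex,\quad v_i=x_i-m,\quad S=\mathbb Exx^\top,\quad \Sigma=\mathbb Evv^\top,\quad a_i=|\Sigma^{1/2}x_i|.$$

The mean correlation is $\rho(P)=\mathbf 1^\top P\mathbf 1/n^2=|m|^2$. We write $\tau=1-\rho=\operatorname{tr}\Sigma$.

### 3.2 Correlation dynamics

CONCOR is the iteration $P^{(t+1)}=F(P^{(t)})$, where

$$F(P)=\operatorname{LN}(P)\operatorname{LN}(P)^\top=\operatorname{Norm}(PHP).\tag{1}$$

The map $F$ is analytic on the symmetric matrices with unit diagonal and no constant row. Since $PHP=nX\Sigma X^\top$, one step sends $x_i$ to $x_i'=\Sigma^{1/2}x_i/a_i$. With $D=\operatorname{diag}(1/a_i)$ and $W=\Sigma^{1/2}$, this unrolls to

$$X^{(t+1)}=D^{(t)}\cdots D^{(0)}X^{(0)}W^{(0)}\cdots W^{(t)}.\tag{2}$$

**Definition 3 (Regular Matrix).** A matrix $P\in\mathcal M_d$ is regular if $\Sigma\in\mathcal P_d$, that is, if $F(P)$ is defined and has rank $d$. The regular matrices form an open set $\mathcal R_d\subset\mathcal M_d$.

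## 4 Main Results: Iterated Correlation with LayerNorm

We make one assumption throughout.

**A1** $n\ge3$, and $P^{(0)}$ is a correlation matrix different from $\mathbf 1\mathbf 1^\top$.

### 4.1 Every Input: Asymptotic Rank

**Theorem 1.** *Under A1 the orbit is well defined, and $\tau(P^{(t)})\ge1/(4n^2)$ for $t\ge1$. There are an integer $r\ge1$ and constants $C>0$, $\theta\in(0,1)$, depending on the orbit, such that for all $t\ge1$,*

$$\lambda_k(P^{(t)})\ge\frac1{64n^4}\quad(k\le r),\qquad \lambda_k(P^{(t)})\le C\theta^{2^t}\quad(k>r).$$

*All limit points lie in $\mathcal R_r$. If $r=1$, the orbit converges to a sign matrix at rate $O(\theta^{2^t})$.*

Appendix A contains the proof. We call $r$ the *asymptotic rank*.

### 4.2 Almost Every Input: Limits

**Theorem 2.** *At every fixed point of rank $r\ge2$, the derivative of $F$ on $\mathcal M_r$ has an eigenvalue of modulus at least $2r/(r+1)\ge4/3$. For almost every input, the orbit does not converge to any matrix other than a sign matrix.*

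Appendix B contains the proof. It needs no classification of the fixed points and allows them to form continua. It rests on an exact trace formula from which all higher moments of the tokens cancel.

### 4.3 Almost Every Input: Rank Collapse

The next result covers all orbits, whether or not they converge.

**Theorem 3.** *For every $n$ and almost every input:*

1. *the asymptotic rank is at most $6$;*
2. *if $\limsup_t\rho(P^{(t)})<1/16$, the orbit converges doubly exponentially to a sign matrix.*

Appendix C contains the proof.

**Remark 1.** The matrix $\frac n{n-1}H$ is a fixed point of rank $n-1$ with $\rho=0$. So "almost every" cannot be removed from Theorems 2 and 3.

By (2), every iterate is a normalized linear image of the data. The condition in part 2 can therefore be checked on the data alone.

**Corollary 1.** *There are absolute constants $C,c>0$ with the following property. Let $p\ge3$ and $n\ge Cp^2$, and draw $n$ points independently from a density on $\mathbb R^p$ that is invariant under $y\mapsto-y$. With probability at least $1-e^{-cn}$, CONCOR started at their correlation matrix converges doubly exponentially to a sign matrix.*

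Appendix D contains the proof. The corollary covers all nondegenerate centered Gaussians and symmetric Gaussian mixtures, with no separation or spectral gap assumption.

### 4.4 Discussion

**Bounded normalizers confine the orbit.** The right product in (2) defines an inner product $G\in\mathcal P_d$. An orbit that stays well conditioned for $L$ steps is confined to a region of $\mathcal P_d$ of volume $O(L^d)$, because its normalizers are bounded. An injective map that expands volume exponentially can keep only an exponentially small set there.

**Why six.** Squaring contributes a factor $2^{d(d+1)/2}$ to the Jacobian. Normalization weakens one direction per token, and these directions have total leverage at most $d$, whatever $n$ is. Up to a telescoping term, we show that the net factor is at least $2^{d(d-5)/2}/(4d)$. This exceeds one when $d\ge7$.

**What is not proved.** Almost every orbit that fails to reach a sign matrix has three properties: it does not converge, its asymptotic rank is between $2$ and $6$, and $\limsup_t\rho(P^{(t)})\ge1/16$. We have not shown that such orbits are negligible.

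## 5 Conclusion

Treating Pearson normalization as LayerNorm turns CONCOR into an injective map on inner products. It follows that sign matrices are its only generic limits, and that its rank generically collapses to an absolute constant. A sharper Jacobian bound in ranks two to six would give convergence for almost every input, since the other steps of the proof work in every rank.

## A Proof of Theorem 1

### A.1 Auxiliary results

Primes denote quantities at the next step. Put $u_i=1-m\cdot x_i$. Since $|x_i|=1$,

$$u_i=x_i\cdot v_i=\tfrac12(|v_i|^2+\tau),\qquad \mathbb Eu=\tau,\qquad \mathbb Eu^2=\tau^2+m^\top\Sigma m.\tag{3}$$

When $\tau>0$, define $\eta=\mathbb Eu^2/\tau$.

**Lemma 1.** *If $P\in\mathcal M_d$ and $\tau>0$, then*

$$\frac{\tau^2}{4n}\le a_i^2\le1,\qquad \tau'\ge\frac{\tau}{4d\eta}\ge\frac1{4n^2}.$$

*Proof.* The number $a_i^2$ is the variance of row $i$ of $P$, so it is at most one. The diagonal entry exceeds the row mean by $u_i\ge\tau/2$, which gives the lower bound.

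Read $\Sigma^{-1/2}$ as a pseudoinverse. Each $v_i$ lies in the range of $\Sigma$, so $x_i'\cdot\Sigma^{-1/2}v_i=u_i/a_i$. Also $\mathbb E|\Sigma^{-1/2}v|^2\le d$ and $\mathbb Ev=0$. Two applications of Cauchy–Schwarz give

$$\sqrt{d\tau'}\ge\mathbb E[(x'-m')\cdot\Sigma^{-1/2}v]=\mathbb E[u/a]\ge\tau^2/\mathbb E[ua].$$

From $a\le|\Sigma^{1/2}m|+|\Sigma^{1/2}v|$, (3) and $\operatorname{tr}\Sigma^2\le\tau^2$, we get

$$\mathbb E[ua]\le\tau\sqrt{m^\top\Sigma m}+\sqrt{\mathbb Eu^2\cdot\operatorname{tr}\Sigma^2}\le2\tau\sqrt{\tau\eta}.$$

Hence $\tau'\ge\tau/(4d\eta)$. Finally, $\eta\le\max_iu_i\le n\tau$ and $d\le n$. ∎

### A.2 Proof of Theorem 1

A1 says that $\tau>0$ initially. By Lemma 1 the orbit is defined, and for $t\ge1$ we have $\tau\ge1/(4n^2)$ and $\|D\|_2^2\le C_0:=64n^5$.

Let $s_k=\lambda_k(P)/n$. Since $P'=DX\Sigma X^\top D$ and $X\Sigma X^\top\preceq XSX^\top=P^2/n$,

$$s_k'\le C_0s_k^2.$$

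So either $C_0s_k\ge1$ for all $t\ge1$, or $s_k$ vanishes doubly exponentially. The first case holds for an initial segment $k\le r$, and $r\ge1$ because $s_1\ge1/n$.

Every limit point has rank $r$. Its image is also a limit point, so it is regular.

If $r=1$, the spectral decomposition and the unit diagonal put $P^{(t)}$ within $O(\lambda_2(P^{(t)}))$ of some $\sigma\sigma^\top$. For large $t$, the bound on $\tau$ makes $\sigma$ nonconstant. There are finitely many sign matrices, each is fixed, and $F$ is continuous at each. The nearby sign matrix is therefore eventually constant. ∎

## B Proof of Theorem 2

### B.1 Auxiliary results

Fix $Z\in(\mathbb S^{d-1})^n$ of rank $d$. For $G\in\mathcal P_d$, let $X(Z,G)$ have rows $G^{1/2}z_i/|G^{1/2}z_i|$, and let $\Sigma$ be their covariance. Define

$$\pi_Z(G)=\operatorname{Norm}(ZGZ^\top),\qquad T_Z(G)=G^{1/2}\Sigma G^{1/2}=G\operatorname{Cov}\!\Big(\frac z{\sqrt{z^\top Gz}}\Big)G.$$

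Call $G$ regular if $\pi_Z(G)$ is regular. For such $G$ we have $T_Z(G)\in\mathcal P_d$, and

$$F(\pi_Z(G))=\pi_Z(T_Z(G)),\qquad z_i^\top T_Z(G)z_i=a_i^2\,z_i^\top Gz_i.\tag{4}$$

**Lemma 2.** *The derivative of $T_Z$ at $G$ sends $G^{1/2}BG^{1/2}$ to $G^{1/2}\mathcal N(B)G^{1/2}$, where*

$$\mathcal N(B)=B\Sigma+\Sigma B-\mathbb E[(x^\top Bx)\operatorname{sym}(xv^\top)].$$

*With $h_i=(x_i+m)/2$, the bilinear form $Q(B,A)=\frac12\langle\mathcal N(B+(m^\top Bm)I),A\rangle$ on $\mathrm{Sym}_d$ satisfies*

$$Q(B,A)=\mathbb E[Av\cdot Bv-(x\cdot Av)(h\cdot Bv)].\tag{5}$$

*If $\Sigma\succ0$, then $\mathcal N$ is invertible.*

*Proof.* At $G_s=G^{1/2}(I+sB)G^{1/2}$,

$$G^{-1/2}T_Z(G_s)G^{-1/2}=(I+sB)\operatorname{Cov}\!\Big(\frac x{\sqrt{1+sx^\top Bx}}\Big)(I+sB).$$

Differentiating gives $\mathcal N$. In particular $\mathcal N(I)=\Sigma$. Equation (5) follows from $\mathbb E[x\cdot Av]=\operatorname{tr}(A\Sigma)$ and $x^\top Bx-m^\top Bm=2h\cdot Bv$.

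Since $|h|\le(1+|m|)/2$, we have $Q(B,B)\ge\frac{1-|m|}2\operatorname{tr}(B^2\Sigma)$. If $\Sigma\succ0$, then $|m|<1$ and this is positive for $B\ne0$. So $Q$ is nondegenerate and $\mathcal N$ is invertible. ∎

**Lemma 3.** *The map $T_Z$ is injective on the regular $G$.*

*Proof.* Move mass $\varepsilon\in(0,1)$ to an extra token that always equals zero, and let $T_\varepsilon$ be the resulting map. The covariance becomes $\Sigma_\varepsilon=(1-\varepsilon)(\Sigma+\varepsilon mm^\top)$, so

$$\varepsilon(1-\varepsilon)S\preceq\Sigma_\varepsilon\preceq S.$$

The proof of Lemma 2 uses only $|x|\le1$ and $|x|^2x=x$, and allows arbitrary weights. Hence $T_\varepsilon:\mathcal P_d\to\mathcal P_d$ is a local diffeomorphism.

It is also proper. First, $\operatorname{tr}(G^{-1}T_\varepsilon(G))\le1$, so a lower bound on $T_\varepsilon(G)$ bounds $G^{-1}$. Second,

$$T_\varepsilon(G)\succeq\varepsilon(1-\varepsilon)\,G(\mathbb Ezz^\top)G/\|G\|_2,$$

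so an upper bound on $T_\varepsilon(G)$ bounds $G$. A proper local diffeomorphism is a covering, and $\mathcal P_d$ is convex. Thus $T_\varepsilon$ is bijective.

Suppose that two regular points had the same image $G'$ under $T_Z=T_0$. By Lemma 2 and the implicit function theorem, $T_\varepsilon(G)=G'$ would have two solutions for small $\varepsilon>0$. This is a contradiction. ∎

**Lemma 4.** *For $2\le d<n$, the map $F$ is a diffeomorphism from $\mathcal R_d$ onto an open subset of $\mathcal M_d$. The preimage under $F$ of a negligible set is negligible.*

*Proof.* For regular $X$ let $f(X)=DX\Sigma^{1/2}$. If $Z=f(X)$, then $G=\Sigma^{-1}$ satisfies $X=X(Z,G)$ and $T_Z(G)=I$. Conversely, $T_Z(G)=I$ implies $f(X(Z,G))=Z$. By Lemma 3 this equation determines $G$. By Lemma 2 it has a smooth solution for all nearby $Z$. So $f$ is a diffeomorphism onto an open set. It commutes with the action of $O(d)$, which proves the first claim.

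For $2\le d<n$, the set $\mathcal M_d\setminus\mathcal R_d$ is null. Indeed, $\det\Sigma$ is analytic on the connected manifold $(\mathbb S^{d-1})^n$, and is nonzero when the rows include $e_1,\dots,e_d,-e_1$. This proves the second claim on these $\mathcal M_d$.

Finally, $F$ maps the open convex set $\mathcal M_n$ analytically into $\mathcal M_{n-1}$. By the first claim, this map is a submersion near any point of $\mathcal R_{n-1}$. By analyticity it is a submersion outside a null set, so null sets have null preimages in $\mathcal M_n$. ∎

**Product charts.** Near a point of $\mathcal M_r$, reorder the objects so that the leading $r\times r$ block is invertible. Nearby symmetric matrices with unit diagonal have smooth coordinates

$$P=\operatorname{Norm}(\bar P+0_r\oplus Y),\qquad \bar P\in\mathcal M_r,\quad Y\in\mathrm{Sym}_{n-r}.\tag{6}$$

To invert (6), subtract the Schur complement of the leading block from $P$ and renormalize. In these coordinates $\mathcal M_d$ is the set where $Y\succeq0$ has rank $d-r$.

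A *slice* is a set with fixed $Y$. By Fubini's theorem, a Borel subset of the chart that is null in every slice is negligible.

### B.2 Proof of Theorem 2

**Step 1: a trace identity.** Let $P=XX^\top$ be a fixed point of rank $r\ge2$. The rows $x_i'$ and $x_i$ have the same Gram matrix, so $Ox_i'=x_i$ for an orthogonal $O$. The matrix $M=O\Sigma^{1/2}$ satisfies

$$Mx_i=a_ix_i,\qquad M^\top M=\Sigma.$$

Since the $x_i$ span $\mathbb R^r$, the matrix $M$ is diagonalizable with positive eigenvalues.

We have $\pi_X(M^{-\top}GM^{-1})=\pi_X(G)$. So $\widetilde T(G)=M^{-\top}T_X(G)M^{-1}$ fixes $I$ and satisfies $\pi_X\circ\widetilde T=F\circ\pi_X$. Its derivative at $I$ is

$$\mathcal L(B)=2\operatorname{sym}(MBM^{-1})-\mathbb E[(x^\top Bx)\,M^{-\top}\operatorname{sym}(xv^\top)M^{-1}].$$

As an operator on $\mathrm{Sym}_r$, the first term has trace $\operatorname{tr}M\operatorname{tr}M^{-1}+\operatorname{tr}(MM^{-\top})$. The subtracted term is an average of rank one operators, with trace

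$$\mathbb E[(x\cdot v)/a^2]=\mathbb E[v^\top M^{-2}x]=\operatorname{tr}(M^{-2}M^\top M)=\operatorname{tr}(MM^{-\top}).$$

Therefore

$$\operatorname{tr}\mathcal L=\operatorname{tr}M\operatorname{tr}M^{-1}\ge r^2.$$

Since $\dim\mathrm{Sym}_r=r(r+1)/2$, some eigenvalue $\zeta$ of $\mathcal L$ has $|\zeta|\ge2r/(r+1)$.

**Step 2: the eigenvalue passes to $F$.** It suffices to show that $\mathcal L$ is the identity on the kernel of the derivative of $\pi_X$ at $I$. That derivative is

$$B\mapsto XBX^\top-\operatorname{sym}(\Delta P),\qquad \Delta=\operatorname{diag}(x_i^\top Bx_i).$$

Suppose it vanishes at $B$. Multiplying on the left by the projection onto $\operatorname{col}(X)^\perp$ gives $\Delta X=X\Gamma^\top$ for some $\Gamma$. Then $B=\operatorname{sym}\Gamma$ and $\Gamma x_i=(x_i^\top Bx_i)x_i$. In particular $\Gamma$ commutes with $M$. Consequently

$$\mathcal N(B)=B\Sigma+\Sigma B-\operatorname{sym}(\Gamma\Sigma)=\operatorname{sym}(\Sigma\Gamma),\qquad \mathcal L(B)=\operatorname{sym}(M\Gamma M^{-1})=B.$$

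**Step 3: the basin is negligible.** Use the chart (6), with local coordinates on $\mathcal M_r$. Split the ambient tangent space at $P$ into the spectral subspaces $E^+$ and $E^-$ of $dF$, for moduli greater than one and at most one. By Step 2, $E^+$ contains a nonzero real vector $\xi$ tangent to the slices.

Choose norms in which $dF$ stretches $E^+$ by at least $\alpha$ and $E^-$ by at most $\beta$, with $\alpha>\max(1,\beta)$. Use their maximum on the whole space. On a small closed ball $U$ around $P$, the nonlinear part of $F$ has a Lipschitz constant $\varepsilon$ with $\alpha-\varepsilon>\max(1,\beta+\varepsilon)$.

Suppose the difference of two points of $U$ has an $E^+$ component at least as large as its $E^-$ component. Then so does the difference of their images, and its norm grows by at least $\alpha-\varepsilon$. Hence each line parallel to $\xi$ contains at most one point whose orbit stays in $U$. The set of such points is closed and null in every slice, so it is negligible.

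The interiors of countably many such balls cover all fixed points of rank at least two. By Theorem 1 the limit of an orbit is a fixed point, and it is a sign matrix if its rank is one. An orbit with a limit of higher rank eventually stays in one of the balls. Lemma 4 and a countable union finish the proof. ∎

## C Proof of Theorem 3

### C.1 Auxiliary results

The measure $\omega=(\det G)^{-(d+1)/2}dG$ on $\mathcal P_d$ is invariant under congruence. The map $B\mapsto B+(m^\top Bm)I$ has determinant $1+\rho$. By Lemma 2, the Jacobian of $T_Z$ with respect to $\omega$ is therefore

$$\mathcal J=\frac{\det\mathcal N}{(\det\Sigma)^{(d+1)/2}}=\frac{2^{d(d+1)/2}\det Q}{(1+\rho)(\det\Sigma)^{(d+1)/2}}.\tag{7}$$

It depends only on $P=\pi_Z(G)\in\mathcal R_d$.

By (5), $Q(B,B)=\mathbb E[(Bv)^\top R_x(Bv)]$, where

$$R_x=I-\operatorname{sym}(xh^\top)=\tfrac14(I-mm^\top)+\tfrac34(I-xx^\top)+\tfrac14vv^\top.\tag{8}$$

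For $R\in\mathcal P_d$, define the symmetric form $Q_R(B,A)=\operatorname{tr}(ARB\Sigma)$.

**Lemma 5.** *Let $\theta\in(0,1]$. Suppose that for each token $R_x\succeq\theta R$, and that the quadratic forms of $R_x$ and $R$ agree on a hyperplane. Then on every subspace $\mathcal V\subset\mathrm{Sym}_d$,*

$$\det(Q|_{\mathcal V})\ge\theta^d\det(Q_R|_{\mathcal V}).$$

*Proof.* At most one eigenvalue of $R^{-1/2}R_xR^{-1/2}$ is below one, and it is at least $\theta$. So there are unit vectors $b_i$ with

$$Q(B,B)\ge Q_R(B,B)-(1-\theta)\Phi(B),\qquad \Phi(B)=\mathbb E(b^\top R^{1/2}Bv)^2.$$

Clearly $0\le\Phi(B)\le Q_R(B,B)$. Moreover,

$$(b_i^\top R^{1/2}Bv_i)^2\le Q_R(B,B)\,v_i^\top\Sigma^{-1}v_i,\qquad \mathbb E[v^\top\Sigma^{-1}v]=d.$$

Thus the eigenvalues $k_j$ of $\Phi$ relative to $Q_R$ on $\mathcal V$ lie in $[0,1]$ and have sum at most $d$. By convexity,

$$\prod_j(1-(1-\theta)k_j)\ge\prod_j\theta^{k_j}\ge\theta^d.$$

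This bounds the determinant of the symmetric part of $Q$. Adding the skew part cannot decrease it, because $\det(I+A)\ge1$ for real skew $A$. ∎

Let $V(P)\in[0,1]$ be the geometric mean of $|\det X_{\mathcal I}|$ over all sets $\mathcal I$ of $d$ rows.

**Lemma 6.** *For $P\in\mathcal R_d$ with $d\ge2$,*

$$\mathcal J\ge\frac{2^{d(d-1)/2}(1-\sqrt\rho)^d}{1+\rho},\tag{9}$$

$$\mathcal J\,\tau'V'\ge\kappa_d\,\tau V,\qquad \kappa_d=\frac{2^{d(d-5)/2}}{4d}.\tag{10}$$

*Proof.* For (9), apply Lemma 5 with $R=I$, $\theta=(1-\sqrt\rho)/2$ and the hyperplanes $x^\perp$. Then use (7) and

$$\det Q_I=\prod_{j\le k}\frac{\lambda_j(\Sigma)+\lambda_k(\Sigma)}2\ge(\det\Sigma)^{(d+1)/2}.$$

We prove (10) in three steps, with $R=I-mm^\top$. Note that $\det R=\tau$ and $R^{-1}=I+mm^\top/\tau$. By (3), $\operatorname{tr}(R^{-1}\Sigma)=\eta$.

**Step 1: comparison with $Q_R$.** By (8), $R_x\succeq R/4$. The two forms agree on $v^\perp$, where $x$, $m$ and $h$ define the same functional. So Lemma 5 applies with $\theta=1/4$. Take $\mathcal V=\{B:\operatorname{tr}(B\Sigma)=0\}$.

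For every symmetric $A$,

$$Q(I,A)=\tfrac{1+\rho}2\operatorname{tr}(A\Sigma),\qquad Q_R(R^{-1},A)=\operatorname{tr}(A\Sigma).$$

Complete a basis of $\mathcal V$ by $I/\tau$ for $Q$, and by $R^{-1}/\eta$ for $Q_R$. These two vectors differ by an element of $\mathcal V$, so the change of basis has determinant one. Both matrices are block triangular, with last diagonal entries $(1+\rho)/(2\tau)$ and $1/\eta$. Hence

$$\det Q\ge4^{-d}\,\frac{(1+\rho)\eta}{2\tau}\det Q_R.$$

Let $\ell_1\ge\dots\ge\ell_d$ be the eigenvalues of $\widetilde\Sigma=R^{-1/2}\Sigma R^{-1/2}$. Their product is $\det\Sigma/\tau$. The substitution $\widetilde B=R^{1/2}BR^{1/2}$ has determinant $\tau^{(d+1)/2}$ and turns $Q_R$ into $\operatorname{tr}(\widetilde B^2\widetilde\Sigma)$. Thus

$$\det Q_R=(\tau\det\Sigma)^{(d+1)/2}\,\Xi,\qquad \Xi=\prod_{j<k}\frac{\ell_j+\ell_k}{2\sqrt{\ell_j\ell_k}}.$$

Together with (7), this gives

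$$\mathcal J\ge2^{d(d+1)/2-2d-1}\,\eta\,\tau^{(d-1)/2}\,\Xi.\tag{11}$$

**Step 2: bounding $\Xi$.** Every factor of $\Xi$ is at least one. Those with $j=1$ have product

$$2^{1-d}\,\ell_1^{d/2}\sqrt{\tau/\det\Sigma}\;\prod_{k\ge2}(1+\ell_k/\ell_1).$$

For $k\ge3$, put $\alpha=\ell_2/\ell_1$ and $\beta=\ell_k/\ell_2$. Combining $1+\ell_k/\ell_1$ with the factor of index $(2,k)$ gives

$$(1+\alpha\beta)\frac{1+\beta}{2\sqrt\beta}\ge\sqrt{1+\alpha}.$$

To verify this, it suffices that $(1+2\alpha\beta)(1+\beta)^2-4\beta(1+\alpha)\ge0$. This expression is affine in $\alpha\in[0,1]$. Its endpoint values are $(1-\beta)^2$ and $2\beta^3+\beta^2+(2\beta-1)^2$. Including the remaining factor $1+\alpha$ for $k=2$, we obtain

$$\Xi\ge2^{1-d}(\ell_1+\ell_2)^{d/2}\sqrt{\tau/\det\Sigma}.\tag{12}$$

**Step 3: telescoping.** Let $\widetilde S=R^{1/2}SR^{1/2}$. Since $S\preceq\tau I+mm^\top=\tau R^{-1}$, we have $0\preceq\widetilde S\preceq\tau I$. Also $\operatorname{tr}\widetilde S=\mathbb E[1-(m\cdot x)^2]\le2\mathbb Eu=2\tau$. Therefore

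$$\prod_ia_i^{2/n}\le\mathbb Ea^2=\operatorname{tr}(\widetilde S\widetilde\Sigma)\le\tau(\ell_1+\ell_2).$$

Combining this with (11) and (12),

$$\mathcal J\ge2^{d(d-5)/2}\,\eta\,\frac{\prod_ia_i^{d/n}}{\sqrt{\det\Sigma}}.$$

Each row belongs to a fraction $d/n$ of the sets $\mathcal I$. So $X'=DX\Sigma^{1/2}$ gives $V'=V\sqrt{\det\Sigma}\big/\prod_ia_i^{d/n}$. Lemma 1 gives $\eta\tau'\ge\tau/(4d)$, and (10) follows. ∎

### C.2 Volume decay at fixed rank

Call an open set $\mathcal O\subset\mathcal R_d$ *leaky* if for every compact $K\subset\mathcal O$ there are $C,c>0$ such that for all $L\ge0$,

$$\operatorname{vol}E_L(K)\le Ce^{-cL},\qquad E_L(K)=\{P:F^t(P)\in K\text{ for }0\le t\le L\}.$$

**Lemma 7.** *The set $\mathcal R_d$ is leaky for $d\ge7$. The set $\mathcal R_d\cap\{\rho<1/16\}$ is leaky for $d\ge2$.*

*Proof.* Constants may depend on $n$ and $K$.

In the first case, put $\kappa=\kappa_d\ge32/7$. Let $E'_L$ be the part of $E_L(K)$ where $V\ge\kappa^{-L/2}$. The discarded part has volume $O(\kappa^{-L/(2d)})$. Indeed, a minor below $\varepsilon$ forces some row to lie within $\varepsilon^{1/d}$ of the span of at most $d-1$ others. On $E'_L$, inequality (10) telescopes, and the product of the first $L$ Jacobians is at least $\kappa^L\tau(P)V(P)\ge c\kappa^{L/2}$.

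In the second case, put $\kappa=18/17$ and $E'_L=E_L(K)$. Then (9) gives $\mathcal J\ge\kappa$, so the same lower bound holds.

Fix a compact neighborhood $U$ of $I$ in $\mathcal P_d$. For each $Z$ of rank $d$, let

$$A_Z=\{G\in U:\pi_Z(G)\in E'_L\}.$$

By Lemma 3, $T_Z^L$ is injective on $A_Z$. Change of variables gives

$$\omega(T_Z^LA_Z)\ge c\kappa^{L/2}\omega(A_Z).\tag{13}$$

We bound the left side uniformly in $Z$. Let $G\in T_Z^LA_Z$ and $\delta_i=\sqrt{z_i^\top Gz_i}$. By (4) and Lemma 1, $|\log\delta_i|\le C(L+1)$. Since $P=\pi_Z(G)$ lies in $K$, some principal $d\times d$ block has $\det P_{\mathcal I}\ge c$. Then $Z_{\mathcal I}$ is invertible and

$$Z_{\mathcal I}GZ_{\mathcal I}^\top=\operatorname{diag}(\delta_{\mathcal I})\,P_{\mathcal I}\operatorname{diag}(\delta_{\mathcal I}).$$

By congruence invariance, $\omega$ has the following form in these coordinates, whatever $Z$ is:

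$$2^d(\det P_{\mathcal I})^{-(d+1)/2}\,dP_{\mathcal I}\prod_{i\in\mathcal I}d\log\delta_i.$$

Summing over $\mathcal I$ gives $\omega(T_Z^LA_Z)\le C(L+1)^d$. By (13), $\omega(A_Z)\le C(L+1)^d\kappa^{-L/2}$.

For $G\in U$, the maps $Z\mapsto X(Z,G)$ are diffeomorphisms of $(\mathbb S^{d-1})^n$ with uniformly bounded Jacobians. Averaging over $G\in U$ and using Fubini's theorem,

$$\operatorname{vol}E'_L\le C\int\omega(A_Z)\,dZ\le C'(L+1)^d\kappa^{-L/2}.\qquad∎$$

### C.3 From fixed rank to asymptotic rank

An orbit may approach $\mathcal M_r$ without ever lying in it. The last lemma handles this.

**Lemma 8.** *Let $r\ge2$ and let $\mathcal O\subset\mathcal R_r$ be leaky. The inputs whose limit points all lie in $\mathcal O$ form a negligible set.*

*Proof.* Let $\Pi$ be the nearest-point projection onto $\mathcal M_r$ in a tubular neighborhood, and let $\nu(P)=P-\Pi(P)$. We write $|\cdot|$ for the Frobenius norm. For compact $K\subset\mathcal O$, put

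$$U_\varepsilon=\{P:\Pi(P)\in K,\ |\nu(P)|\le\varepsilon\}.$$

Let $\Omega$ be the closed set of points whose orbits stay in $U_\varepsilon$. By Lemma 4 and a compact exhaustion of $\mathcal O$, it suffices to show that $\Omega$ is negligible for some $\varepsilon=\varepsilon(K)>0$.

**Step 1: local estimates.** At $P\in\mathcal R_r$, the matrix $PHP$ has the same column space as $P$. Every variation $\dot PHP+PH\dot P$ is thus tangent at $PHP$ to the symmetric matrices of rank $r$. As $\operatorname{Norm}$ preserves rank, $\nu\circ F$ and its full ambient derivative vanish on $\mathcal R_r$.

There are therefore constants $0<c\le1\le C$ such that, for all small $\varepsilon$ and $P_1,P_2\in U_\varepsilon$,

$$|\nu(FP_1)|\le C|\nu(P_1)|^2,\tag{14}$$

$$|\nu(FP_1)-\nu(FP_2)|\le C\varepsilon|P_1-P_2|,\tag{15}$$

$$|FP_1-FP_2|\ge c|P_1-P_2|-C|\nu(P_1)-\nu(P_2)|.\tag{16}$$

Inequality (14) is Taylor's theorem. For (15), use the mean value theorem if $|P_1-P_2|\le\varepsilon$, and (14) otherwise. For (16), Lemma 4 makes $F$ bi-Lipschitz on $K$, and

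$$F(P)-F(\Pi P)=\int_0^1dF_{\Pi P+s\nu(P)}\,\nu(P)\,ds.$$

The values of this integral at $P_1$ and $P_2$ differ by $O(|\nu(P_1)-\nu(P_2)|+\varepsilon|P_1-P_2|)$.

**Step 2: slices stay separated.** Put $\gamma=c/(2C)$, and take $C\varepsilon\le\min(1/2,c\gamma/2)$. Suppose $P_1,P_2\in\Omega$ satisfy

$$|\nu(P_1)-\nu(P_2)|\le\gamma|P_1-P_2|.\tag{17}$$

By (16), $|FP_1-FP_2|\ge(c/2)|P_1-P_2|$. By (15), the images satisfy (17) again. Hence

$$|F^tP_1-F^tP_2|\ge(c/2)^t|P_1-P_2|.\tag{18}$$

Cover $K$ by finitely many charts (6), with $\bar P$ in a compact coordinate ball. Their slices converge in $C^1$ to pieces of $\mathcal M_r$ as $Y\to0$. For small $\varepsilon$, these charts cover $U_\varepsilon$, and any two points of $U_\varepsilon$ in the same slice satisfy (17).

**Step 3: a packing argument.** Let $k=\dim\mathcal M_r$. Suppose that $\Omega$ has positive $k$-dimensional measure in some slice. For large $t$, put $\delta=2^{-2^{t-1}}$. Choose a $\delta$-separated set of at least $c_1\delta^{-k}$ points of $\Omega$ in that slice, with $c_1>0$ independent of $t$.

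By (14), from time $t$ on their orbits lie within $\delta^2$ of $K$. By (18), the balls in $\mathcal M_r$ of radius $(c/4)^t\delta$ around the points $\Pi(F^tP)$ are disjoint. Their total volume is at least $c_2(c/4)^{tk}$.

Let $K'\subset\mathcal O$ be a compact neighborhood of $K$, and let $\Lambda\ge2$ be a Lipschitz constant for $F$ near $K$. Each point of these balls is within $\delta$ of one of the points $F^tP$. Its orbit thus stays within $\sqrt\delta+\delta^2$ of $K$ for

$$L=\Big\lfloor\frac{\log(1/\delta)}{2\log\Lambda}\Big\rfloor\ge c_32^t$$

steps. Since $F(K')\subset\mathcal M_r$, induction shows that it stays in $K'$ for that long. So the balls lie in $E_L(K')$, and leakiness gives

$$c_2(c/4)^{tk}\le C'e^{-c_42^t}.$$

This fails for large $t$. Hence $\Omega$ is null in every slice, and is negligible. ∎

### C.4 Proof of Theorem 3

By Theorem 1, an orbit of asymptotic rank $r$ has all its limit points in $\mathcal R_r$. For each $r\ge7$, Lemmas 7 and 8 show that such inputs are negligible. This proves part 1.

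If $\limsup_t\rho(P^{(t)})<1/16$, the limit points lie in $\mathcal R_r\cap\{\rho<1/16\}$. The same lemmas exclude every $r\ge2$ outside a negligible set. Then $r=1$, and Theorem 1 gives part 2. ∎

## D Proof of Corollary 1

The centered and normalized data points $z_i$ are i.i.d., and their law has a centrally symmetric density on $\mathbb S^{p-2}$. By (2), at every time $x_i=Mz_i/|Mz_i|$ for some matrix $M$.

Choose a unit vector $b$ with $b\cdot m=|m|$, and put $A_s=\{z:b^\top Mz>s|Mz|\}$. If $\mathbb P_n$ is the empirical measure of the $z_i$, then

$$|m|=\int_0^1\big(\mathbb P_n(A_s)-\mathbb P_n(-A_s)\big)\,ds.$$

Each set $\pm A_s$ is the intersection of a halfspace with the positivity set of a quadratic form. The class of all such intersections has VC dimension at most $k=O(p^2)$. For $n\ge k$, the Vapnik–Chervonenkis inequality [15] states that

$$\Pr\Big[\sup_A|\mathbb P_n(A)-\mathbb P(A)|>\varepsilon\Big]\le8(en/k)^ke^{-n\varepsilon^2/32}.$$

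For $\varepsilon=1/10$ and $n\ge Cp^2$, the right side is at most $e^{-cn}$.

By symmetry, $\mathbb P(A_s)=\mathbb P(-A_s)$. Outside the exceptional event, $|m|\le1/5$ at all times simultaneously, so $\rho(P^{(t)})\le1/25$ for all $t$. The input avoids the negligible set of Theorem 3 almost surely, and part 2 of that theorem applies. ∎
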